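# Exact Optimal Guaranteed Cost for AI-Based Autonomous Vehicles with Poles in the Closed Unit Disc

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perception system of an autonomous vehicle suffers from Markov switching, Gaussian noise and bias. For a linear model with these errors, Yan, Zhang, Jiang and Chen gave sufficient linear matrix inequalities (LMIs) for stochastic guaranteed cost control with a measured mode. This paper studies the best guaranteed level over all causal controllers, for a stabilizable plant and an irreducible aperiodic chain. When the plant has no pole outside the closed unit disc, this level is found in closed form. Linear controllers, dynamic in general, approach it, even if the mode is reported only by a noisy detector satisfying an observability condition. For other plants, the level is bounded from below. If the mode is measured, the bias matrices are invertible and the instability is weak enough, it is also bounded from above through the Mahler measure of the plant, and a scalar example attains this bound. The results are applied to car following.

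## I. Introduction

Autonomous vehicles close their control loops through perception modules based on artificial intelligence (AI). These modules miss objects and return noisy, biased estimates. A designer needs to know how much of the resulting error feedback can remove.

Building on perception error models [2], Yan et al. [1] described such a loop as a linear plant with a Markov jump sensor. Their main result, [1, Theorem 4], gives sufficient LMIs for a mode-dependent static gain with guaranteed level $\gamma$. It needs the exact mode, imposes equality constraints, and does not bound the distance from the optimum. An efficient exact test for static gains cannot be expected in general, since static output feedback stabilization is NP-hard already for one mode [3], [4].

For a measured mode, Geromel, Gonçalves and Fioravanti [5] solved the $H_2$ and $H_\infty$ problems by LMIs within the class of full-order jump linear controllers. For imperfect mode information, the detector approach [6]–[8] and recent work on clustered observations [9] give sufficient conditions and suboptimal designs. Explicit $H_\infty$ infima with zeros on the stability boundary are known for time-invariant systems [10], [11]. The Mahler measure is known to govern stabilization over erasure channels [12]. We know of no earlier formula for the optimal level with a jump sensor, with or without a detector.

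The contributions, for stabilizable plants and irreducible aperiodic chains, are as follows.

- For plants with all poles in the closed unit disc, including integrator chains, the optimal level over all causal controllers is given by an eigenvector formula (Theorem 4). It holds for every observable detector, so such a detector yields the same optimal level as the exact mode. Static gains approach the optimum under an additional actuation condition.
- For arbitrary poles, a lower bound is proved for all causal controllers (Theorem 1). For a measured mode and invertible bias matrices, it is matched up to a sharp factor under an explicit weak-instability condition (Theorem 3).
- LMIs without equality constraints are given for an observer-based controller with a measured mode. They are feasible whenever those of [1, Theorems 3 and 4] are (Theorem 2). For poles in the closed unit disc and a bias that may react to the past, they are lossless (Theorem 4).

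Several tools are borrowed. Theorem 2 is a modest adaptation of the change of variables in [5]. Lemma 2 is a standard theorem of alternatives [13], and the use of a Gaussian prior for a lower bound is classical in minimax estimation. The gains are inspired by the $H_\infty$ analysis of the LMS algorithm [14] and by low-gain feedback [15]. Averaging uses perturbed Lyapunov functions [16], and the detector condition is that of [17].

Section II sets up the problem. Section III proves the lower bound, and Section IV constructs controllers. Sections V and VI treat car following, and Section VII concludes.

*Notation:* For symmetric $P$, $\|x\|_P^2=x^\top Px$. Matrix inequalities are in the semidefinite order. The spectral radius is $\rho(\cdot)$, the pseudoinverse is $(\cdot)^+$, and $\xi^*$ is the conjugate transpose. For a family indexed by the modes, $\bar P_i=\sum_jp_{ij}P_j$. In block matrices, $*$ marks a symmetric entry.

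## II. Modeling and Problem Description

### A. Perception Error Model

The model of [1] is
$$x(k+1)=Ax(k)+Bu(k),\tag{1}$$
$$y(k)=C_ix(k)+D_iw(k)+E_iv(k),\qquad i=r(k),\tag{2}$$
where $x\in\mathbb R^{n_1}$, $u\in\mathbb R^{n_2}$ and $y,w,v\in\mathbb R^{n_3}$. The mode $r(k)\in\{1,\dots,N\}$ is a Markov chain with transition matrix $\Xi=[p_{ij}]$.

**Standing assumption.** The pair $(A,B)$ is stabilizable. The chain is irreducible and aperiodic, with stationary distribution $\pi$.

We add a detector with output $\theta(k)$ in a finite set. Let $\mathcal F_k$ be generated by $r(0),\dots,r(k)$ and by $w(j),\theta(j)$ for $j<k$. Given $\mathcal F_k$, with $r(k)=i$, the variables $w(k)$, $\theta(k)$ and $r(k+1)$ are independent. Their laws are the standard Gaussian law, a law $\alpha_i$, and $(p_{ij})_j$.

The mode is *measured* if $\theta(k)=r(k)$, as in [1]. The detector is *observable* if, for some $L\ge0$, the $N$ laws of $(\theta(0),\dots,\theta(L))$ given $r(0)=i$ are linearly independent. A measured mode is observable with $L=0$. For two modes, $\alpha_1\ne\alpha_2$ suffices.

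We treat two classes of bias, both with $\sup_k\mathbb E\|v(k)\|^2<\infty$. A *deterministic* bias is a nonrandom sequence. A *reactive* bias is any process with $v(k)$ measurable with respect to $\mathcal F_k$.

### B. Problem Description

A causal controller makes $u(k)$ a measurable function of $y(j),\theta(j)$, $j\le k$. Given $Q,R>0$, put
$$\ell(k)=\|x(k)\|_Q^2+\|u(k)\|_R^2,\qquad J_T=\mathbb E\sum_{k<T}\ell(k).$$

**Definition 1.** A controller has *level* $\gamma>0$ for a bias class if there is $m$ such that
$$J_T\le\gamma^2\,\mathbb E\sum_{k<T}\big(\|w(k)\|^2+\|v(k)\|^2\big)+m(1+\|x_0\|^2)\tag{3}$$
for all $T$, all initial conditions $(x_0,r_0)$ and all $v$ in the class. The infimum of the levels of causal controllers is $\gamma_\star\in[0,\infty]$.

This is [1, Definition 2] with the additive constant at most quadratic in $x_0$, as it is in the results of [1]. We call $x$ *ultimately bounded* if, for each $v$, $\limsup_k\mathbb E\|x(k)\|^2$ has a finite bound independent of $(x_0,r_0)$.

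For $u=K_iy$, the test of [1, Theorem 3] asks for $P_i^s>0$ such that
$$\begin{aligned}&\|Ax+Bu\|^2_{\bar P_i^s}+\|x\|_Q^2+\|u\|_R^2<\|x\|^2_{P_i^s}+\gamma^2\|v\|^2,\\&D_i^\top K_i^\top(R+B^\top\bar P_i^sB)K_iD_i<\gamma^2I,\end{aligned}\tag{4}$$
for all $i$ and all $(x,v)\neq0$, where $u=K_i(C_ix+E_iv)$. The conditions of [1, Theorem 4] imply (4) with $P_i^s=S_i^{-1}$. They include the equalities
$$C_iS_i=\tilde Y_iC_i,\qquad D_iS_i=\tilde Y_iD_i,\qquad E_iS_i=\tilde Y_iE_i.\tag{5}$$

Our goals are to compute $\gamma_\star$ and to construct controllers that approach it.

## III. Limits on the Guaranteed Cost

### A. The Averaged Sensor

By standard linear quadratic theory, there is $X\ge Q$ with $X=Q+A^\top XA-\Phi$ and $\rho(A+BF)<1$, where
$$\Psi=R+B^\top XB,\qquad F=-\Psi^{-1}B^\top XA,\qquad\Phi=F^\top\Psi F.$$
For all $x$ and $u$,
$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_X^2-\|x\|_X^2=\|u-Fx\|_\Psi^2.\tag{6}$$

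Stack the sensors as $\mathcal C=\operatorname{col}(C_1,\dots,C_N)$, and set
$$\mathcal E=\begin{cases}\operatorname{diag}(\pi_1^{-1/2}E_1,\dots,\pi_N^{-1/2}E_N),&\text{reactive bias},\\\operatorname{col}(E_1,\dots,E_N),&\text{deterministic bias}.\end{cases}\tag{7}$$
Define
$$\Omega=\mathcal C^\top(\mathcal E\mathcal E^\top)^+\mathcal C,\qquad\mathcal N=\{\xi:\mathcal C\xi\in\operatorname{range}\mathcal E\}.$$
Let $V_i=-E_i^+C_i$ in the reactive case and $V_i=-\mathcal E^+\mathcal C$ in the deterministic case. Then
$$(C_i+E_iV_i)\xi=0\quad(\xi\in\mathcal N),\qquad\sum_i\pi_iV_i^\top V_i=\Omega.\tag{8}$$
Thus a bias of mean energy $\xi^\top\Omega\xi$ hides $\xi\in\mathcal N$ in every mode.

Let $\mathcal S=\{S=S^\top:0\le S\le ASA^\top\}$ and
$$\gamma_0^2=\sup\left\{\frac{\operatorname{tr}(\Phi S)}{\operatorname{tr}(\Omega S)}:0\ne S\in\mathcal S,\ \operatorname{range}S\subset\mathcal N\right\}.\tag{9}$$
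An empty supremum or maximum is $0$, and a positive number divided by $0$ is $\infty$. The Mahler measure of $A$ is $\mu=\prod_j\max(1,|\lambda_j(A)|)$, with eigenvalues counted by multiplicity.

Three lemmas prepare the main results.

**Lemma 1.** *Let $0\neq S\in\mathcal S$.*

*(a) $S=UU^\top$ and $AU=UA_0$, where $U$ has full column rank and $A_0A_0^\top\ge I$.*

*(b) $ASA^\top\le\mu^2S$ and $\operatorname{tr}(\Phi S)\ge\operatorname{tr}(QS)>0$.*

*(c) If $\rho(A)\le1$, then $ASA^\top=S$ and $\operatorname{tr}(\Phi S)=\operatorname{tr}(QS)$.*

*Consequently, if $\rho(A)\le1$, then, with $\xi$ ranging over the complexification of $\mathcal N$,*
$$\gamma_0^2=\max\left\{\frac{\xi^*Q\xi}{\xi^*\Omega\xi}:\xi\ne0,\ A\xi=\lambda\xi,\ |\lambda|=1\right\}.\tag{10}$$

*Proof.* The inequality $S\le ASA^\top$ gives $\operatorname{range}S\subset A\operatorname{range}S$. Comparing dimensions gives equality, and (a) follows.

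The eigenvalues of $A_0$ are among those of $A$, so $\det(A_0A_0^\top)\le\mu^2$. Every eigenvalue of $A_0A_0^\top$ is at least $1$, and hence at most $\mu^2$. Also,
$$\operatorname{tr}(\Phi S)=\operatorname{tr}(QS)+\operatorname{tr}\big(X(ASA^\top-S)\big).$$
This proves (b), and (c) is the case $\mu=1$.

In that case $A_0$ is orthogonal. Diagonalizing it unitarily gives $S=\sum_j\xi_j\xi_j^*$, where the $\xi_j$ are eigenvectors of $A$ with unimodular eigenvalues, lying in the complexified range of $S$. Hence (9) is at most (10). The choice $S=\operatorname{Re}(\xi\xi^*)$ gives the reverse inequality. ∎

**Lemma 2.** *Let $\Theta,\Gamma$ be symmetric, with $\operatorname{tr}(\Theta S)>\operatorname{tr}(\Gamma(ASA^\top-S))$ for all nonzero $S\in\mathcal S$. Then some $\Pi>\Gamma$ satisfies $A^\top\Pi A<\Pi+\Theta$.*

*Proof.* Suppose the convex set $\{A^\top\Pi A-\Pi-\Theta:\Pi\ge\Gamma\}$ contains no negative definite matrix. Separation gives a nonzero $S\ge0$ with
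$$\operatorname{tr}\big(\Pi(ASA^\top-S)\big)\ge\operatorname{tr}(\Theta S)\quad\text{for all }\Pi\ge\Gamma.$$
The left side is bounded below, so $S\in\mathcal S$. Taking $\Pi=\Gamma$ contradicts the hypothesis. Thus some $\Pi\ge\Gamma$ works, and we add a small multiple of $I$. ∎

**Lemma 3.** *Let $\Omega_\varepsilon=\mathcal C^\top(\mathcal E\mathcal E^\top+\varepsilon I)^{-1}\mathcal C$. If $\gamma>\gamma_0$, there is $\varepsilon>0$ such that $\operatorname{tr}(\Phi S)<\gamma^2\operatorname{tr}(\Omega_\varepsilon S)$ for all nonzero $S\in\mathcal S$.*

*Proof.* As $\varepsilon\downarrow0$, $\operatorname{tr}(\Omega_\varepsilon S)$ increases to $\operatorname{tr}(\Omega S)$ if $\operatorname{range}S\subset\mathcal N$, and to $\infty$ otherwise. The sets where the inequality holds are therefore a nested open cover of the compact set $\{S\in\mathcal S:\operatorname{tr}S=1\}$. One of them contains it. ∎

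### B. A Lower Bound for All Controllers

**Theorem 1.** *For every $A$, every detector and either bias class, $\gamma_\star\ge\gamma_0$.*

*Proof.* Let a controller have level $\gamma$. Take $S$ as in (9), take $U,A_0$ from Lemma 1, and fix $T$. Draw $r_0$ from $\pi$.

Independently of $(r,w,\theta)$, draw independent centered Gaussian vectors $\omega(T),d(1),\dots,d(T)$. The first has covariance $I$ and the others have covariance $A_0A_0^\top-I$. Define, backwards in time,
$$\omega(k-1)=A_0^{-1}\big(\omega(k)+d(k)\big),\qquad e(k)=U\omega(k).$$
Each $e(k)$ has covariance $S$ and is independent of $d(1),\dots,d(k)$. Moreover, $Ae(k)=e(k+1)+Ud(k+1)$.

Choose $x_0=e(0)$ and $v(k)=V_{r(k)}e(k)$ for $k<T$, with $v=0$ afterwards. For each value of the Gaussian vectors, this bias belongs to the class considered. Averaging (3) and using (8), we obtain for $t\le T$
$$J_t\le tb+m(1+\operatorname{tr}S),\qquad b=\gamma^2\big(n_3+\operatorname{tr}(\Omega S)\big).\tag{11}$$

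The process $z=x-e$ satisfies $z(0)=0$ and, for $k<T$,
$$z(k+1)=Az(k)+Bu(k)+Ud(k+1),\qquad y(k)=C_{r(k)}z(k)+D_{r(k)}w(k).$$
By induction, $z(k)$ and $u(k)$ are functions of $r,w,\theta$ and $d(1),\dots,d(k)$. They are thus independent of $e(k)$, which gives $\mathbb E\|u(k)-Fx(k)\|_\Psi^2\ge\operatorname{tr}(\Phi S)$.

Choose $a$ with $X\le aQ$. Summing (6) yields
$$t\operatorname{tr}(\Phi S)\le J_t+\mathbb E\|x(t)\|_X^2\le J_t+a(J_{t+1}-J_t),\qquad t<T.$$
Sum over $t<T$, apply (11), divide by $T(T-1)/2$ and let $T\to\infty$. The result is $\operatorname{tr}(\Phi S)\le b$. Replacing $S$ by arbitrarily large multiples gives $\operatorname{tr}(\Phi S)\le\gamma^2\operatorname{tr}(\Omega S)$. ∎

**Remark 1.** If $\rho(A)\le1$, the theorem holds with any finite function of $(x_0,r_0)$ as the constant in (3). For $\xi$ as in (10), use the four motions $e(k)=\pm\operatorname{Re}(\lambda^k\xi),\pm\operatorname{Im}(\lambda^k\xi)$. They produce the same $z$. Averaging them and letting $T\to\infty$ gives $\xi^*Q\xi\le\gamma^2(2n_3+\xi^*\Omega\xi)$, and it remains to scale $\xi$.

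## IV. Stochastic Guaranteed Cost Control

### A. Synthesis with a Measured Mode

In this subsection the mode is measured and the bias is reactive. The controllers then have the same level for deterministic biases.

Consider the following LMIs in symmetric $P_i,Y_i,Z_i$ and rectangular $W_i$, for all $i$:
$$P_i>0,\qquad Y_i>A^\top\bar P_iA+\Phi,\tag{12a}$$
$$\begin{bmatrix}P_i&*&*\\0&\gamma^2I&*\\Y_i-W_iC_i&-W_iE_i&Y_i\end{bmatrix}\ge0,\tag{12b}$$
$$\begin{bmatrix}Z_i&*\\W_iD_i&Y_i\end{bmatrix}\ge0,\qquad\operatorname{tr}Z_i\le\gamma^2n_3.\tag{12c}$$
With $L_i=Y_i^{-1}W_i$ and $\hat x(0)=0$, the associated controller is
$$\tilde x=\hat x+L_i(y-C_i\hat x),\qquad u=F\tilde x,\qquad\hat x(k+1)=(A+BF)\tilde x(k).\tag{13}$$

**Theorem 2.** *If (12) holds, then (13) has level $\gamma$ and $x$ is ultimately bounded. If some static gains satisfy (4), in particular if the conditions of [1, Theorem 4] hold, then (12) is feasible with the same $\gamma$. Neither statement needs irreducibility or aperiodicity.*

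*Proof.* Put $e=x-\hat x$ and $\tilde e=x-\tilde x$. Then
$$\tilde e=(I-L_iC_i)e-L_iE_iv-L_iD_iw,\qquad e(k+1)=A\tilde e(k),\qquad u-Fx=-F\tilde e.$$
Schur complements in (12b) and (12c) give
$$\mathbb E\big[\|\tilde e\|_{Y_i}^2\mid\mathcal F_k\big]\le\|e\|_{P_i}^2+\gamma^2(\|v\|^2+n_3).$$
By (6) and (12a), the expected increment of $\|x\|_X^2+\|e\|^2_{P_{r(k)}}$ is at most $\gamma^2(\mathbb E\|v\|^2+n_3)-\mathbb E\ell(k)$. Summation gives (3).

Next, $A^\top\bar P_iA\le aY_i$ for some $a<1$ and all $i$. The last display then shows that $e$ and $\tilde e$ are ultimately bounded. So is $x$, because $x(k+1)=(A+BF)x(k)-BF\tilde e(k)$.

Now assume (4). Set $P_i=P_i^s-X$ and
$$q_i(x,y)=\|Ax+BK_iy\|^2_{\bar P_i}+\|K_iy-Fx\|_\Psi^2+\varepsilon\|x\|^2.$$
By (6), for small $\varepsilon>0$,
$$q_i(x,C_ix+E_iv)\le\|x\|_{P_i}^2+\gamma^2\|v\|^2.$$
Along the static loop with $v=w=0$, the quantity $\mathbb E\|x(k)\|^2_{P_{r(k)}}$ therefore drops by at least $\varepsilon\mathbb E\|x(k)\|^2$ at each step. It tends to zero, since (4) makes $\sum_k\mathbb E\|x(k)\|_Q^2$ finite. Hence $P_i\ge\varepsilon I$.

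Thus $q_i$ is a nonnegative quadratic form. Its $x$-block is $Y_i=A^\top\bar P_iA+\Phi+\varepsilon I$, which satisfies (12a). Completing the square gives $L_i$ with $\|x-L_iy\|_{Y_i}^2\le q_i(x,y)$. So (12b) holds with $W_i=Y_iL_i$.

Finally, let $Z_i=D_i^\top L_i^\top Y_iL_iD_i$. Then
$$w^\top Z_iw\le q_i(0,D_iw)=\|K_iD_iw\|^2_{R+B^\top\bar P_i^sB}\le\gamma^2\|w\|^2,$$
which gives (12c). ∎

We next bound the conservatism of (12). Suppose that every $E_i$ is invertible, that $\gamma_0<\infty$, and that $\rho(A)^2\rho(\Xi-\mathbf 1\pi^\top)<1$. Put
$$H_i=C_i^\top(E_iE_i^\top)^{-1}C_i,\qquad d_i=\max(1,\|E_i^{-1}D_i\|).$$
Then $\Omega=\sum_i\pi_iH_i$. The series
$$\Lambda_i=\sum_{t\ge0}(A^\top)^t\,\mathbb E[H_{r(t)}-\Omega\mid r(0)=i]\,A^t\tag{14}$$
converges and satisfies $\Lambda_i-A^\top\bar\Lambda_iA=H_i-\Omega$. Choose $\Gamma\ge0$ and $\kappa\ge0$ with
$$\Gamma\ge\Lambda_i+(d_i^2-1)H_i\ \text{ for all }i,\qquad\operatorname{tr}(\Gamma S)\le\kappa\operatorname{tr}(\Omega S)\ \text{ on }\mathcal S.\tag{15}$$
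Such a choice exists by compactness, since $\operatorname{tr}(\Omega S)>0$ for nonzero $S\in\mathcal S$.

**Theorem 3.** *Let the mode be measured, the bias reactive and the $E_i$ invertible. Suppose $\gamma_0<\infty$, $\rho(A)^2\rho(\Xi-\mathbf 1\pi^\top)<1$ and $\kappa(\mu^2-1)<1$. Then*
$$\gamma_0^2\le\gamma_\star^2\le\frac{\gamma_0^2}{1-\kappa(\mu^2-1)},\tag{16}$$
*and (12) is feasible whenever $\gamma^2$ exceeds the right side.*

*Proof.* By Theorems 1 and 2, only feasibility needs proof. Let $\Theta=\Omega-\gamma^{-2}\Phi$. For nonzero $S\in\mathcal S$, Lemma 1(b) and (15) give
$$\operatorname{tr}(\Theta S)\ge\Big(1-\frac{\gamma_0^2}{\gamma^2}\Big)\operatorname{tr}(\Omega S)>\kappa(\mu^2-1)\operatorname{tr}(\Omega S)\ge\operatorname{tr}\big(\Gamma(ASA^\top-S)\big).$$
Take $\Pi$ from Lemma 2 and set $\Pi_i=\Pi-\Lambda_i$. Then
$$\Pi_i>(d_i^2-1)H_i\ge0,\qquad A^\top\bar\Pi_iA+\gamma^{-2}\Phi<\Pi_i+H_i.$$
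Define
$$P_i=\gamma^2\Pi_i,\qquad Y_i=\gamma^2(\Pi_i+H_i),\qquad W_i=\gamma^2C_i^\top(E_iE_i^\top)^{-1}.$$
These satisfy (12a). Condition (12b) is equivalent to
$$Y_i\ge(Y_i-W_iC_i)P_i^{-1}(Y_i-W_iC_i)^\top+\gamma^{-2}W_iE_iE_i^\top W_i^\top,\tag{17}$$
which holds with equality because $Y_i-W_iC_i=P_i$.

Write $\tilde C_i=E_i^{-1}C_i$ and $\tilde D_i=E_i^{-1}D_i$. From $\Pi_i+H_i>d_i^2\tilde C_i^\top\tilde C_i$ we get $\tilde C_i(\Pi_i+H_i)^{-1}\tilde C_i^\top\le d_i^{-2}I$. Therefore
$$Z_i:=D_i^\top W_i^\top Y_i^{-1}W_iD_i=\gamma^2\tilde D_i^\top\tilde C_i(\Pi_i+H_i)^{-1}\tilde C_i^\top\tilde D_i\le\gamma^2I,$$
and (12c) holds. ∎

**Remark 2.** For independent, identically distributed modes, $\Lambda_i=H_i-\Omega$ and $H_i\le\Omega/\pi_i$. If some $C_i$ is nonzero, one may take $\Gamma=\kappa\Omega$ with $\kappa=\max\{d_i^2/\pi_i:C_i\ne0\}-1$.

**Remark 3 (sharpness).** Take a scalar plant with $A=a$, $|a|>1$, and $B=D_i=E_i=1$. Let the modes $i\in\{0,1\}$ be independent, with $C_i=i$, $\pi_1=p\in(0,1)$ and $(1-p)a^2<1$. Then $\gamma_0^2=\Phi/p$ and $\kappa=(1-p)/p$. The upper bound in (16) is $\Phi/(1-(1-p)a^2)$, and it equals $\gamma_\star^2$.

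To see this, let $f_0=1$ and $f_1=(1-(1-p)a^2)/(pa^2)\in(0,1)$. Take $e(0)$ centered Gaussian with variance $\sigma(0)=S$, and independent standard Gaussians $n(k)$. With $i=r(k)$, set
$$\sigma(k)=f_ia^2\sigma(k-1),\qquad e(k)=f_i\,a\,e(k-1)+\sqrt{(1-f_i)\sigma(k)}\,n(k).$$
Given the modes, $e(k)$ has variance $\sigma(k)$. By induction it is uncorrelated with, and hence independent of, the variables $ae(j-1)-e(j)$, $j\le k$.

Use $x_0=e(0)$ and $v(k)=-C_ie(k)$. Then $\mathbb E\sigma(k)=S$, and $\mathbb Ev(k)^2=(1-(1-p)a^2)S$ for $k\ge1$. The rest of the proof of Theorem 1 gives $\Phi\le\gamma^2(1-(1-p)a^2)$ for every level $\gamma$.

### B. Stochastic Optimal Guaranteed Cost Control

The main result closes the gap when $\rho(A)\le1$. It needs neither a measured mode nor a rank condition on $C_i,D_i,E_i$. Let $\mathcal X_s$ be the spectral subspace of $A$ for the eigenvalues in the open unit disc.

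**Theorem 4.** *Let $\rho(A)\le1$ and let the detector be observable. For either bias class, $\gamma_\star=\gamma_0$, where $\gamma_0$ is given by (10). Moreover, the following hold for all $\gamma>\gamma_0$ and $\eta>0$.*

*(i) There are a linear controller, given in (20), and a constant $m$ such that $x$ is ultimately bounded and, for all $T,x_0,r_0$ and all $v$ in the class,*
$$J_T\le\gamma^2\,\mathbb E\sum_{k<T}\|v(k)\|^2+\eta T+m\|x_0\|^2.\tag{18}$$

*(ii) If $L=0$ and $\operatorname{range}B+\mathcal X_s=\mathbb R^{n_1}$, a static law $u=K_{\theta(k)}y$ has the same properties.*

*(iii) If the mode is measured and the bias is reactive, then (12) is feasible.*

*Proof.* With $\eta=\gamma^2n_3$, (18) implies (3). So (i) and Theorem 1 give $\gamma_\star=\gamma_0$. We prove (i) and (ii) together, and then (iii).

*Step 1: The controller.* Fix $\gamma_1\in(\gamma_0,\gamma)$ and take $\varepsilon$ from Lemma 3 for $\gamma_1$. By Lemma 1(c) and compactness, there is $c>0$ such that
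$$\Theta=\gamma_1^2\Omega_\varepsilon-Q-2cI$$
has $\operatorname{tr}(\Theta S)>0$ for all nonzero $S\in\mathcal S$. Since $ASA^\top=S$ on $\mathcal S$, Lemma 2 gives, for every $\tau>0$, a matrix $\Pi$ with
$$\Pi>\tau^{-1}I,\qquad A^\top\Pi A<\Pi+\Theta.\tag{19}$$
The matrix $\Theta$ does not depend on $\tau$. Below, $\tau$ is small, and $M$ denotes constants independent of $\tau,k,T,x_0,r_0$ and $v$.

Define $G_1,\dots,G_N$ by
$$\mathcal G=[\pi_1G_1,\dots,\pi_NG_N]=\gamma_1^2\mathcal C^\top(\mathcal E\mathcal E^\top+\varepsilon I)^{-1}.$$
Then $\mathcal G\mathcal C=\gamma_1^2\Omega_\varepsilon$ and $\mathcal G\mathcal E\mathcal E^\top\mathcal G^\top\le\gamma_1^4\Omega_\varepsilon$. By observability, the linear equations
$$\mathbb E\big[\hat G(\theta(0),\dots,\theta(L))\mid r(0)=i\big]=G_i,\qquad i=1,\dots,N,$$
have a matrix-valued solution $\hat G$. Put $g(k)=\hat G(\theta(k),\dots,\theta(k+L))\,y(k)$, with $g(k)=0$ for $k<0$. The controller is
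$$\zeta(k+1)=(A+BF)\zeta(k)+A^{L+1}\Pi^{-1}g(k-L),\qquad u=F\zeta,\qquad\zeta(0)=0.\tag{20}$$
It is causal because $g(k-L)$ is known at time $k$.

*Step 2: Error dynamics.* Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, and define
$$z(k)=\zeta(k)+\sum_{j=1}^LA^j\Pi^{-1}\mathbb E_kg(k-j),\qquad e=x-z,$$
$$\delta(k)=\Pi^{-1}\mathbb E_{k+1}g(k)+\sum_{j=1}^LA^j\Pi^{-1}(\mathbb E_{k+1}-\mathbb E_k)g(k-j).$$
Both $z(k)$ and $e(k)$ are $\mathcal F_k$-measurable, and $e(0)=x_0$. Since $g(k-L)$ is $\mathcal F_{k+1}$-measurable, substitution gives $z(k+1)=Az(k)+Bu(k)+A\delta(k)$. Given $\mathcal F_k$, the detector outputs from time $k$ on are independent of $w(k)$. Hence, with $i=r(k)$,
$$e(k+1)=A\big(e(k)-\delta(k)\big),\qquad\mathbb E_k[\Pi\delta(k)]=G_i\big(C_ix(k)+E_iv(k)\big).\tag{21}$$

Choose $\varrho\in(0,1)$ with $\|(A+BF)^t\|\le M\varrho^t$. Let
$$s(k)=\sum_{j=0}^k\varrho^{k-j}\,\mathbb E\|y(j)\|^2,\qquad s(-1)=0.$$
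For small $\tau$, (19) gives $A^\top\Pi A\le2\Pi$. Thus $\|A^j\Pi^{-1}g\|_\Pi^2\le2^j\tau\|g\|^2$ for every vector $g$. The Jensen and Cauchy–Schwarz inequalities now give
$$\begin{gathered}\mathbb E\|\delta(k)\|_\Pi^2\le M\tau s(k),\qquad\mathbb E\|z(k)\|^2\le M\tau^2s(k-1),\\\mathbb E\big(\|\delta(k)\|^2+\|u(k)\|^2\big)\le M\tau^2s(k).\end{gathered}\tag{22}$$

For (ii), choose $F_0$ with $\operatorname{range}(A+BF_0)\subset\mathcal X_s$. Put $\delta=\Pi^{-1}g$ and use the static law $u=F_0\delta$. Define $z(0)=0$, $z(k+1)=Az(k)+(A+BF_0)\delta(k)$ and $e=x-z$. Then $z$ stays in $\mathcal X_s$, and (21), (22) hold with $\varrho$ chosen for the restriction of $A$ to $\mathcal X_s$. Steps 3 to 5 apply to both controllers.

*Step 3: Averaging over the modes.* Let $\Delta_i=0$ for reactive bias and $\Delta_i=G_iE_i-\mathcal G\mathcal E$ for deterministic bias. In both cases $\sum_i\pi_i\Delta_i=0$. Set
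$$\hat H_i=G_iC_i+C_i^\top G_i^\top-\gamma_1^{-2}(G_iE_i-\Delta_i)(G_iE_i-\Delta_i)^\top.$$
By (7), in both cases,
$$\hat H:=\sum_i\pi_i\hat H_i=2\gamma_1^2\Omega_\varepsilon-\gamma_1^{-2}\mathcal G\mathcal E\mathcal E^\top\mathcal G^\top\ge\gamma_1^2\Omega_\varepsilon.$$
Young's inequality gives
$$-2e^\top G_i(C_ie+E_iv)\le-\|e\|^2_{\hat H_i}-2e^\top\Delta_iv+\gamma_1^2\|v\|^2.\tag{23}$$

The powers of $A$ grow at most polynomially, while the chain mixes geometrically. The following series therefore converge:
$$\hat\Lambda_i=\sum_{t\ge0}(A^\top)^t\,\mathbb E[\hat H_{r(t)}-\hat H\mid r(0)=i]\,A^t,$$
$$b_i(k)=\sum_{t\ge0}(A^\top)^t\,\mathbb E[\Delta_{r(t)}\mid r(0)=i]\,v(k+t).$$
The vectors $b_i(k)$ are nonrandom, and vanish for reactive bias. We have
$$\hat\Lambda_i-A^\top\bar{\hat\Lambda}_iA=\hat H_i-\hat H,\qquad b_i(k)-A^\top\bar b_i(k+1)=\Delta_iv(k).\tag{24}$$
Also, $\beta(k):=\max_i\|b_i(k)\|\le\sum_{t\ge0}a_t\|v(k+t)\|$ for a summable sequence $(a_t)$ independent of $\tau$ and $v$.

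*Step 4: Dissipation.* Define
$$V(k)=\mathbb E\Big[\|e(k)\|_\Pi^2-\|e(k)\|^2_{\hat\Lambda_{r(k)}}-2e(k)^\top b_{r(k)}(k)\Big].$$
Call a quantity a *remainder* if its modulus is at most
$$M\tau\big(\mathbb E\|e(k)\|^2+s(k)+\beta(k+1)^2\big).$$
By (22), $\mathbb E\|\delta\|_\Pi^2$ is a remainder. By Cauchy–Schwarz, so is the expectation of any bilinear term that pairs one of $\delta,z,u$ with one of $e,\delta,z,u,b_{r(k+1)}(k+1)$ and has coefficients bounded independently of $\tau$.

Up to remainders, and with $i=r(k)$, we have three estimates.

- Since $x=e+z$, $\mathbb E\ell(k)$ equals $\mathbb E\|e\|_Q^2$.
- By (19) and (21),
$$\|e(k+1)\|_\Pi^2\le\|e\|_\Pi^2-2e^\top\Pi\delta+\|\delta\|_\Pi^2+\|e-\delta\|_\Theta^2.$$
By (21) and (23), the first term of $V$ thus increases by at most $\mathbb E[\|e\|^2_{\Theta-\hat H_i}-2e^\top\Delta_iv+\gamma_1^2\|v\|^2]$.
- By (24), the other two terms of $V$ increase by $\mathbb E[\|e\|^2_{\hat H_i-\hat H}+2e^\top\Delta_iv]$.

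Adding these and using $Q+\Theta-\hat H\le-2cI$ gives, for a constant $M_0$ independent of $\tau$,
$$V(k+1)-V(k)+\mathbb E\ell(k)\le-2c\,\mathbb E\|e\|^2+\gamma_1^2\mathbb E\|v\|^2+M_0\tau\big(\mathbb E\|e\|^2+s(k)+\beta(k+1)^2\big).$$

Put $\varrho_1=(1+\varrho)/2$. For small $\tau$, (2) and (22) give
$$s(k)\le\varrho_1s(k-1)+M\big(\mathbb E\|e\|^2+\mathbb E\|v\|^2+1\big).$$
Choose $M_1>0$ with $(M_0+M_1)\varrho_1\le M_1-1$, and let $\tilde V(k)=V(k)+M_1\tau s(k-1)$. For small $\tau$ we obtain
$$\begin{aligned}\tilde V(k+1)-\tilde V(k)+\mathbb E\ell(k)\le{}&-c\,\mathbb E\|e\|^2-\tau s(k-1)\\&+(\gamma_1^2+M\tau)\mathbb E\|v\|^2+M\tau\big(1+\beta(k+1)^2\big).\end{aligned}\tag{25}$$

*Step 5: Cost and boundedness.* For small $\tau$, $\Pi-\hat\Lambda_i\ge2I$. Hence, for some $m'$ depending on $\tau$,
$$\mathbb E\|e(k)\|^2+M_1\tau s(k-1)-\beta(k)^2\le\tilde V(k)\le m'\big(\mathbb E\|e(k)\|^2+s(k-1)+\beta(k)^2\big).\tag{26}$$

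To bound $J_T$, set $v(k)=0$ for $k\ge T$, which does not change $J_T$. Then $\beta(T)=0$, so $\tilde V(T)\ge0$. Young's convolution inequality gives $\sum_k\beta(k)^2\le M\,\mathbb E\sum_{k<T}\|v(k)\|^2$. Also, $\tilde V(0)\le m\|x_0\|^2+\tau\beta(0)^2$, with $m$ depending on $\tau$. Summing (25) yields
$$J_T\le(\gamma_1^2+M\tau)\,\mathbb E\sum_{k<T}\|v(k)\|^2+M\tau T+m\|x_0\|^2.$$
For small $\tau$, this is (18).

For the untruncated bias, $\beta$ is bounded. Then (25) and (26) give $\tilde V(k+1)\le(1-c')\tilde V(k)+c''$, with $c'\in(0,1)$ and $c''$ independent of $(x_0,r_0)$. By (26) and (22), $x=e+z$ is ultimately bounded. This proves (i) and (ii).

*Step 6: Proof of (iii).* Replace $E_i$ by the invertible matrix $(E_iE_i^\top+\varepsilon\pi_iI)^{1/2}$. This replaces $\Omega$ by $\Omega_\varepsilon$, so the new value of (9) is at most $\gamma_1$. Since $\rho(A)\le1$ and $\mu=1$, Theorem 3 makes (12) feasible for the modified system. The matrix $E_i$ enters (12) only through (17), which stays true when $E_iE_i^\top$ decreases. ∎

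**Remark 4.** Under the hypotheses of Theorem 4, $\gamma_\star$ does not depend on $B$, $R$, $D_i$ or the detector. It depends on $\Xi$ only through $\pi$, and not at all for deterministic bias. These data do affect the transient. The controller has low gain, $m$ may grow without bound as $\gamma\downarrow\gamma_\star$, and attainment of the infimum is not claimed.

**Remark 5.** Neither hypothesis of Theorem 4 can simply be dropped. Remark 3 has $\gamma_\star>\gamma_0$ with $\rho(A)>1$.

For the detector, take a scalar system with $A=B=Q=D_i=E_i=1$, independent equiprobable modes $C_i=\pm1$, constant $\theta$ and reactive bias. Here $\gamma_0=1$. Let $x_0=\pm a$ with $a>0$, and $z=x-x_0$. With $\operatorname{sgn}0=1$, choose $v$ so that
$$C_ix+v=C_i\operatorname{sgn}(x)\max(|z|,a).$$
The sign $C_i\operatorname{sgn}(x)$ is fair and independent of the past. So $z$ has the same law for both initial states, and the two values of $\mathbb Ex^2$ average to $a^2+\mathbb Ez^2$. Moreover, $v^2=\min(z^2,a^2)\le(a^2+z^2)/2$. If $\gamma^2<2$, averaging (3) and letting $T\to\infty$ gives $(1-\gamma^2/2)a^2\le\gamma^2$, which fails for large $a$. Hence $\gamma_\star\ge\sqrt2$.

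## V. Car Following Control

The car following model of [1] has sampling period $h>0$, misdetection mode $0$ and detection mode $1$:
$$A=\begin{bmatrix}1&h\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\h\end{bmatrix},\quad C_0=\operatorname{diag}(0,1),\quad C_1=I,\quad E_i=\operatorname{diag}(e_{i0},e_{i1}).$$

**Corollary 1.** *Suppose that all $p_{ij}>0$, that $e_{10}\ne0$, and that the detector laws $\alpha_0,\alpha_1$ differ. For reactive bias,*
$$\gamma_\star=|e_{10}|\sqrt{Q_{11}\,\frac{p_{01}+p_{10}}{p_{01}}}.$$
*For deterministic bias, $\gamma_\star=|e_{10}|\sqrt{Q_{11}}$ if $e_{00}=0$, and $\gamma_\star=0$ otherwise.*

*Proof.* Apply Theorem 4. Up to scale, the only eigenvector of $A$ is $\xi=(1,0)^\top$. It has $C_0\xi=0$ and $C_1\xi=\xi$.

For reactive bias, $\xi\in\mathcal N$ and $\xi^\top\Omega\xi=\pi_1/e_{10}^2$, where $\pi_1=p_{01}/(p_{01}+p_{10})$. For deterministic bias, hiding $\xi$ requires $e_{10}v_1=-1$ and $e_{00}v_1=0$. So $\xi\in\mathcal N$ exactly when $e_{00}=0$, and then $\xi^\top\Omega\xi=1/e_{10}^2$. ∎

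**Remark 6.** The value zero arises because, when $e_{00}\ne0$, a misdetected frame measures the position bias itself. A bias that ignores the mode can then be cancelled on average.

## VI. Numerical Example

The benchmark of [1] uses $h=0.01$, $D_i=\operatorname{diag}(0.01,0.05)$, $E_i=0.01I$, $p_{01}=0.3$, $p_{10}=0.2$, $Q=10I$ and $R=1$. The figures below are for reactive bias and come from formulas, without simulation.

Corollary 1 gives $\gamma_\star=1/\sqrt{600}\approx0.0408$. The LMIs (12) are feasible for every larger $\gamma$ and for no smaller one.

The conditions of [1, Theorem 4] have no exact solution here for any $\gamma$. The last equality in (5) forces $\tilde Y_i=S_i$. The second then makes $S_i$, and hence $P_i^s$, diagonal. Taking $x=(1,0)^\top$ and $v=0$ in (4) gives
$$\sum_jp_{ij}(P_j^s)_{11}<(P_i^s)_{11}$$
for both $i$. This fails at the index minimizing $(P_i^s)_{11}$.

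The numerical gains reported in [1], $K_0=[0,\,-3.6]$ and $K_1=[-1.22,\,-2.66]$, can still be assessed directly. Start at $x_0=(a,0)^\top$. Use $v=0$ in mode $0$, and the least-norm solution of $K_1(x_0+0.01v)=0$ in mode $1$. Given the modes, the mean of $x(k)$ stays at $x_0$, so $J_T\ge10a^2T$. The stationary bias energy per step is $6000a^2/(1+(2.66/1.22)^2)$. Letting $T$ and then $a$ tend to infinity shows that every level of these gains satisfies
$$\gamma\ge\gamma_\star\sqrt{1+(2.66/1.22)^2}>2.39\,\gamma_\star.$$
This compares guaranteed levels only, and not transient speed or comfort.

## VII. Conclusion

For stabilizable plants with all poles in the closed unit disc and an irreducible aperiodic chain, the optimal guaranteed level over all causal controllers is given by (10). It is set by the undamped free motion that the bias can hide most cheaply relative to its cost. Linear controllers approach it with any observable mode detector. For weakly unstable plants with a measured mode and invertible bias matrices, the optimum for reactive bias obeys the sharp estimate (16). General unstable plants, unobservable detectors and the best static gain outside Theorem 4(ii) are not settled here.
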